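\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Tensor Products and the Capacity of Relational Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
We determine how many dimensions a vector symbolic architecture needs to answer a conjunctive query about relations held in superposition. The minimum is taken over all codes, all binding operations, and all polynomial readouts of degree $q$, with accuracy measured in mean square against a background of unrelated tuples. With $k$ tuples per relation, the minimum is $k^{1+\gamma/q}$ up to a factor polynomial in $q$, where $\gamma$ is the value of a linear program attached to the query. We also give the full capacity region for unequal loads and dimensions. For readouts that respect superposition, the tensor product is optimal up to a constant factor for every query. On cycles it is also necessary, in that every near-optimal binding has constant overlap with a tensor product. The gap can be large: a cycle of $r$ relations takes $\Theta(k^2)$ dimensions with the tensor product and $\Omega(k^r)$ with the Hadamard product.
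\end{abstract}

\newpage
\section{Intro}
A vector symbolic architecture (VSA) stores a relation by binding the entries of each tuple and adding the results \cite{Smolensky,Plate}. Qiu \cite{QiuHDC} showed that the tensor product is universal among bindings that respect superposition, and that it is the smallest one with errorless detection. Once errors are allowed, his comparison ends in a tie: with $D$ parameters, the tensor product and the Hadamard product both hold on the order of $D$ tuples. This leaves open whether the tensor product has any special status in approximate computation, and whether some other binding improves on both.

We answer this for all conjunctive queries, a class that includes detection, set intersection, edge composition, and joins. Theorem \ref{Thm:Main} gives the optimal dimensions over all bindings and for every degree of readout. Tensor products always attain the optimum, and the tie does not extend beyond simple queries such as detection.

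Earlier capacity analyses mostly fix a family of architectures and study retrieval, membership, or the intersection of two sets \cite{Plate,Frady,Thomas,Clarkson}. For instance, Clarkson, Ubaru and Yang \cite{Clarkson} show that $O(k^2)$ dimensions suffice to intersect two sets of size $k$. Qiu \cite{QiuGraph} computes the noise in edge composition for the tensor and Hadamard products with their customary readouts. Hiratani and Sompolinsky \cite{Hiratani} optimize over bilinear bindings for the task of unbinding from one memory. In the database literature, joins are estimated from particular linear sketches \cite{AGMS,Dobra,Heddes}, and there are lower bounds on the number of bits in a sketch for subgraph counting \cite{KKP}. Bounds on bits do not limit the dimension of a real-valued memory. To our knowledge, no matching bounds over all bindings were known for general queries, and neither was the trade-off between degree and dimension. Borrowed techniques are credited where they are used.

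\section{Relational Queries and the Superposition Principle}
A conjunctive query asks whether several relations contain tuples that fit together. For example, the triangle query asks for symbols $x,y,z$ with $(x,y)\in R_1$, $(y,z)\in R_2$ and $(z,x)\in R_3$. We write $[r]=\set{1,\dots,r}$, and logarithms are in base 2.

\begin{definition}[Query]
A query $Q$ consists of a finite set $V$ of variables and scopes $S_1,\dots,S_r\subseteq V$ with union $V$, such that every $S_j$ meets some $S_i$ with $i\ne j$. Scopes may repeat. Relation $j$ holds tuples of symbols indexed by $S_j$. A match is an assignment of symbols to $V$ whose restriction to $S_j$ lies in relation $j$ for every $j$.
\end{definition}

\subsection{Bindings, Readouts, and Accuracy}

\begin{definition}[Scheme]
A scheme for $Q$ with loads $\boldsymbol{k}=(k_1,\dots,k_r)$, dimensions $\boldsymbol{D}=(D_1,\dots,D_r)$ and degree $q$, all positive integers, consists of:
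\begin{enumerate}
\item a probability space $(\Omega,\mu)$ from which the codes of symbols are drawn;
\item measurable bindings $\psi_j:\Omega^{S_j}\to\R^{D_j}$ with finite moments of all orders;
\item a readout $f(W_1,\dots,W_r)$, which is a real polynomial of degree at most $q$ in each vector $W_j\in\R^{D_j}$.
\end{enumerate}
If the tuples of relation $j$ have codes $Y_{j1},\dots,Y_{jk_j}\in\Omega^{S_j}$, its memory is
\[
W_j=\sum_{i=1}^{k_j}\psi_j(Y_{ji}).
\]
\end{definition}

The bindings are arbitrary functions. They need not be multilinear or efficiently computable, and complex bindings are covered by doubling the dimension. The query functions that respect superposition in the sense of \cite{QiuHDC} are multilinear, so they have $q=1$. More generally, a program built from linear maps and bilinear operations, such as bundling, permuting, binding, unbinding and inner products, has degree at most $2^h$ if its multiplicative depth is $h$.

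As in \cite{QiuHDC,QiuGraph}, we test a scheme on one structure of interest stored among unrelated tuples, with independent codes for distinct symbols. The scheme must accept a match and reject its proper parts.

\begin{definition}[Accuracy]
Let $X=(X_v)_{v\in V}$ be independent samples from $\mu$. For $T\subseteq[r]$, experiment $T$ sets $Y_{j1}=X_{S_j}$ for each $j\in T$, and draws every entry of every other tuple independently from $\mu$. Let $f_T$ be the value of the readout in this experiment. The scheme is $\eps$-accurate if
\[
\|f_{[r]}-1\|_2+\sum_{T\ne[r]}\|f_T\|_2\le\eps,
\qquad\text{where }\|Z\|_2=(\E Z^2)^{1/2}.
\]
\end{definition}

The zero readout has error 1, and our results hold for every fixed $\eps<1$. A randomly chosen scheme gains nothing, since by Jensen's inequality one of its realizations is at least as accurate.

\subsection{The Capacity Region}
For weights $w\in[0,\infty)^r$, put
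\[
w(v)=\sum_{j:\,v\in S_j}w_j\qquad;\qquad u_j(w)=\max_{v\in S_j}w(v)-w_j .
\]

\begin{definition}[Admissibility]
A pair $(\boldsymbol{k},\boldsymbol{D})$, with $\boldsymbol{D}$ real, is $q$-admissible if $D_j\ge k_j$ for all $j$ and
\begin{equation}\label{Eq:Admissible}
\prod_{j=1}^r k_j^{\,w_j}\le\prod_{j=1}^r\Big(\frac{D_j}{k_j}\Big)^{q\,u_j(w)}\qquad\text{for all }w\in[0,\infty)^r .
\end{equation}
\end{definition}

We call a binding a \emph{tensor product} if it has the form $\psi_j(y)=\bigotimes_{v\in S_j}c_{jv}(y_v)$. The code vector $c_{jv}$ of a symbol may thus depend on the role that the symbol fills.

\begin{theorem}[Capacity of Relational Queries]\label{Thm:Main}
For every query $Q$ and $\eps\in(0,1)$ there is a constant $C$ such that the following holds for all $q$, $\boldsymbol{k}$ and $\boldsymbol{D}$, with $\Lambda=(2q)^C$.
\begin{enumerate}
\item If some scheme with loads $\boldsymbol{k}$, dimensions $\boldsymbol{D}$ and degree $q$ is $\eps$-accurate, then $(\boldsymbol{k},\Lambda\boldsymbol{D})$ is $q$-admissible.
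\item If $(\boldsymbol{k},\boldsymbol{D})$ is $q$-admissible, then there is an $\eps$-accurate scheme with loads $\boldsymbol{k}$, degree $q$ and dimensions at most $\Lambda\boldsymbol{D}$, in which every binding is a direct sum of $q$ tensor products. For $q=1$ its readout is multilinear.
\end{enumerate}
\end{theorem}

Section \ref{Sec:Lower} proves the first part and Section \ref{Sec:Upper} the second. Applying one after the other with $q=1$ gives an approximate counterpart to the universality of the tensor product.

\begin{corollary}[Optimality of the Tensor Product]\label{Cor:Optimal}
Fix $Q$ and $\eps,\eps'\in(0,1)$. Any $\eps$-accurate scheme of degree one can be replaced by an $\eps'$-accurate scheme with the same loads, tensor product bindings and a multilinear readout, at the cost of a constant factor in each dimension.
\end{corollary}

\section{Superposition, Degree, and Correlation}\label{Sec:Lower}
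The lower bound has two ingredients. The first limits how strongly a polynomial in one memory can respond to one stored tuple. The second limits how the responses of different memories can be correlated through shared variables. We write $\preceq$ for the positive semidefinite order.

\subsection{Degree and the Response to One Tuple}
Let $Y_1,\dots,Y_k$ be independent with law $\nu$. Let $\psi$ take values in $\R^D$ and have all moments, and put $W=\sum_i\psi(Y_i)$. Let $H$ be the finite-dimensional subspace of $L^2$ formed by the variables $p(W)$ with $\deg p\le q$. The response of $p$ to a tuple $y$ is
\[
\hat p(y)=\E\,p\Big(\psi(y)+\sum_{i=2}^k\psi(Y_i)\Big)-\E\,p(W).
\]
Fix an orthonormal basis $(p_a(W))_a$ of $H$ and set $\ell(y)=\sum_a\hat p_a(y)\,p_a(W)\in H$. For each $p$ we then have $\dprod{\ell(y)}{p(W)}=\hat p(y)$ for almost every $y$.

The dimension of $H$ can be of order $D^q$, so counting dimensions only bounds $|\ell|^2$ by about $D^q/k$. The next lemma improves this to about $(D/k)^q$, however irregular $\psi$ is. The vector $\ell(y)$ is a centered low-degree likelihood ratio in the sense of \cite{KWB}. The trimming in the proof is a form of the outlier removal of \cite{Dunagan}, stopped after one round per degree.

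\begin{lemma}[Response to One Tuple]\label{Lm:Response}
Let $Y\sim\nu$ and $\eta\in(0,1)$, and put $\beta=C_0q^{13}D/(\eta k)$ with $C_0=4\cdot10^6$. Then:
\begin{enumerate}
\item $\E\,\ell(Y)\ell(Y)^{\top}\preceq I/k$.
\item $|\ell(Y)|^2\le\max(\beta,\beta^q)$ with probability at least $1-\eta$.
\end{enumerate}
\begin{proof}
Let $\deg p\le q$ and $\|p(W)\|_2=1$. Write the Hoeffding decomposition $p(W)=\sum_{J\subseteq[k]}h_J$, where $h_J$ depends on $(Y_i)_{i\in J}$ and has mean zero in each of these variables. By symmetry, $\|h_J\|_2^2=\rho_{|J|}$ depends only on $|J|$, so
\begin{equation}\label{Eq:Parseval}
\sum_t\binom kt\rho_t=1 .
\end{equation}
Since $h_{\set{1}}=\hat p(Y_1)$, we get $\E\,\hat p(Y)^2\le1/k$. This is the first claim.

Put $N=5q^3$. If $k<N$, the second claim follows from Markov's inequality, because $\E|\ell|^2\le\dim H\le(2D)^q\le\eta\beta^q$. From now on let $k\ge N$.

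\emph{Step 1: trimming.} Put $L=4NqD/\eta$. We define sets $G_0\supseteq\dots\supseteq G_q$, which do not depend on $p$, starting from the whole space. Given $G_s$, let
\[
m_s=\E[\psi(Y)\mid Y\in G_s]\quad;\quad
\Sigma_s=\E\big[\boldsymbol{1}_{G_s}(Y)(\psi(Y)-m_s)(\psi(Y)-m_s)^{\top}\big].
\]
Set $|z|_s=|\Sigma_s^{-1/2}z|$ for $z$ in the range of $\Sigma_s$, and $|z|_s=\infty$ otherwise. Let
\[
G_{s+1}=\set{y\in G_s:\ |\psi(y)-m_s|_s^2\le L}.
\]
Since $\E[\boldsymbol{1}_{G_s}|\psi-m_s|_s^2]\le D$, each round removes measure at most $D/L$. Hence $G=G_q$ satisfies
\[
\nu(G)\ge1-\frac{\eta}{4N}\qquad;\qquad\nu(G)^{2N}\ge\frac12 .
\]
A second moment is smallest about the mean, so $\Sigma_{s+1}\preceq\Sigma_s$.

Translating $\psi$ only translates the argument of $p$, so we may assume $m_q=0$. By convexity $|m_q-m_s|_s\le\sqrt L$ for $s<q$, and therefore $|\psi(y)|_s\le2\sqrt L$ on $G_{s+1}$. With $R=2N\sqrt L$, it follows that
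\begin{equation}\label{Eq:Radius}
|z|_s\le R\quad\text{if $z$ is a sum of at most $N$ points of }\operatorname{conv}\psi(G_{s+1}).
\end{equation}
Define
\[
\beta_0=\frac{NR^2}{k}=\frac{10^4q^{13}D}{\eta k}\qquad;\qquad M^2=\max\big(16\beta_0,(16\beta_0)^q\big).
\]

\emph{Step 2: derivatives.} Fix an integer $n$ with $q\le n\le N$, and consider the polynomial
\[
F(z)=\E\,p\Big(z+\sum_{i>n}\psi(Y_i)\Big).
\]
For $1\le m\le q$, let $F_m$ be its $m$-th derivative at 0, viewed as an $m$-linear form, and let $a_m^2=\dprod{F_m}{\Sigma_{q-m}^{\otimes m}F_m}$. We bound $a_q,a_{q-1},\dots,a_1$ in turn.

Fix $m$. Draw $y_1,\dots,y_n,y_1',\dots,y_m'$ independently from $\nu$ conditioned on $G_{q-m}$, and form the mixed difference
\[
\Delta=\sum_{J\subseteq[m]}(-1)^{|J|}F\Big(\sum_{i\in J}\psi(y_i')+\sum_{i\in[n]\setminus J}\psi(y_i)\Big).
\]
Suppose for a moment that the points were drawn from $\nu$ itself. Only the Hoeffding components indexed by sets between $[m]$ and $[n]$ survive the differencing, and each appears in $2^m$ orthogonal copies. By (\ref{Eq:Parseval}) and $\binom nt\le(n/k)^t\binom kt$, the second moment of $\Delta$ would be at most
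\[
2^m\sum_{t\ge m}\binom nt\rho_t\le2^m(N/k)^m .
\]
The conditioned law has density at most $\nu(G)^{-2N}\le2$. Hence
\begin{equation}\label{Eq:Difference}
\E\Delta^2\le2^{m+1}(N/k)^m .
\end{equation}

Next put $\delta_i=\psi(y_i)-\psi(y_i')$ and $z_\theta=\sum_{i\le n}\psi(y_i)-\sum_{i\le m}\theta_i\delta_i$. Expanding the $m$-th derivative of $F$ about 0 gives
\[
\Delta=F_m(\delta_1,\dots,\delta_m)+\sum_{t=m+1}^q\frac1{(t-m)!}\int_{[0,1]^m}F_t(\delta_1,\dots,\delta_m,z_\theta,\dots,z_\theta)\,d\theta .
\]
The $\delta_i$ are independent and centered, with covariance $c\,\Sigma_{q-m}$ where $c=2/\nu(G_{q-m})\ge2$. The first term therefore has $L^2$ norm $c^{m/2}a_m$.

For $t>m$ we have $G_{q-m}\subseteq G_{q-t+1}$, so (\ref{Eq:Radius}) gives $|z_\theta|_{q-t}\le R$. The integrand is then bounded in absolute value by
\[
R^{t-m}\,\big\|F_t(\delta_1,\dots,\delta_m,\Sigma_{q-t}^{1/2}\,\cdot\,,\dots,\Sigma_{q-t}^{1/2}\,\cdot\,)\big\|_{HS}.
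\]
Because $\Sigma_{q-m}\preceq\Sigma_{q-t}$, this has $L^2$ norm at most $R^{t-m}c^{m/2}a_t$. Together with (\ref{Eq:Difference}), the triangle inequality yields
\[
a_mR^m\le\sqrt2\,\beta_0^{m/2}+\sum_{t>m}a_tR^t .
\]
Solving this recursion downward from $m=q$,
\[
\sum_{m=1}^qa_mR^m\le\sqrt2\sum_{m=1}^q2^{m-1}\beta_0^{m/2}\le\sum_{m=1}^q2^{-m}(16\beta_0)^{m/2}\le M .
\]
Taylor's formula and (\ref{Eq:Radius}) now give
\begin{equation}\label{Eq:Uniform}
\Big|F\Big(\sum_{i\le n}\psi(y_i)\Big)-F(0)\Big|\le M\qquad\text{for all }y_1,\dots,y_n\in G .
\end{equation}

\emph{Step 3: removing the conditioning.} Fix $y,y'\in G$. For $1\le n\le k$, let $Z_n$ be the sum of $\psi$ over $k-1$ independent tuples, of which $n-1$ are drawn from $\nu$ conditioned on $G$ and $k-n$ from $\nu$. Put
\[
\pi(n)=\E\big[p(\psi(y)+Z_n)-p(\psi(y')+Z_n)\big].
\]
Then $\pi(1)=\hat p(y)-\hat p(y')$, and (\ref{Eq:Uniform}) gives $|\pi(n)|\le2M$ for every integer $n\in[q,N]$. The cumulants of $Z_n$ are affine in $n$, so $\pi$ is a polynomial in $n$ of degree at most $q$.

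Let $\pi^*$ be the maximum of $|\pi|$ on the real interval $[1,N]$. The Markov brothers' inequality bounds $|\pi'|$ on this interval by $2q^2\pi^*/(N-1)\le\pi^*/(2q)$. Every point of the interval is within $q$ of an integer in $[q,N]$. Hence $\pi^*\le2M+\pi^*/2$, and so $|\hat p(y)-\hat p(y')|\le4M$.

By the first claim, the average of $\hat p$ over $G$ is at most $\sqrt{2/k}\le M$ in absolute value. Averaging over $y'$ gives $|\hat p(y)|\le5M$ for all $y\in G$ and all unit $p$. Thus $|\ell(y)|^2\le25M^2\le\max(\beta,\beta^q)$ on $G$.
\end{proof}
\end{lemma}

\subsection{Correlation Across Memories}
Finner's inequality \cite{Finner} bounds the expected product of functions of overlapping sets of independent variables. Renou et al.\ \cite{Renou} proved a version for quantum networks with bipartite sources. We need an operator-valued version that also keeps track of sub-queries, because the scheme has to reject partial matches.

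We use the concavity theorem of Lieb and Ando \cite{Lieb,Ando}: if $p_1,\dots,p_n>0$ and $\sum_ip_i\le1$, then the map $(A_1,\dots,A_n)\mapsto\bigotimes_iA_i^{p_i}$ is jointly concave on positive semidefinite matrices. By Jensen's inequality, any bounded random positive semidefinite matrices, independent or not, satisfy
\begin{equation}\label{Eq:Ando}
\E\bigotimes_iA_i^{p_i}\preceq\bigotimes_i(\E A_i)^{p_i}.
\end{equation}

\begin{lemma}[Layered Operator Inequality]\label{Lm:Layered}
For $j\in[r]$, let $A_j=A_j(X_{S_j})$ be an operator on a finite-dimensional space $H_j$, with $0\preceq A_j\preceq I$ and $\E A_j\preceq\lambda_jI$. Fix $t\in\bigotimes_jH_j$. For $T\subseteq[r]$, put
\[
A_T=\bigotimes_{j\in T}A_j\otimes\bigotimes_{j\notin T}I\qquad;\qquad n_T=\E\dprod{t}{A_Tt}.
\]
Given $w\in(0,\infty)^r$, list the variables as $v_1,\dots,v_m$ so that $\alpha_i=w(v_i)$ is nonincreasing, and set $\alpha_{m+1}=0$. Let $T_i$ be the set of $j$ such that $S_j$ contains none of $v_1,\dots,v_i$. Then
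\[
n_{[r]}^{\alpha_1}\le\prod_{j=1}^r\lambda_j^{w_j}\ \prod_{i=1}^mn_{T_i}^{\alpha_i-\alpha_{i+1}},
\]
where factors with exponent zero are omitted.
\begin{proof}
Set $\alpha_0=\alpha_1$ and $T_0=[r]$. Let $A_{j,i}$ be the average of $A_j$ over $X_{v_1},\dots,X_{v_i}$, so that $A_{j,i}=A_j$ for $j\in T_i$. For $\alpha>0$ define
\[
R_i(\alpha)=\bigotimes_{j\in T_i}A_j\otimes\bigotimes_{j\notin T_i}A_{j,i}^{\,w_j/\alpha}\qquad;\qquad\phi_i=\E\dprod{t}{R_i(\alpha_i)t}.
\]
In particular $\phi_0=n_{[r]}$.

Let $0\le i<m$ and $\theta=\alpha_{i+1}/\alpha_i\in(0,1]$. The operators $A_{T_i}$ and $R_i(\alpha_{i+1})$ commute, and
\[
R_i(\alpha_i)=A_{T_i}^{1-\theta}\,R_i(\alpha_{i+1})^{\theta}.
\]
Apply H\"older's inequality, first in a common eigenbasis and then over $X$. This gives
\[
\phi_i\le n_{T_i}^{1-\theta}\,\big(\E\dprod{t}{R_i(\alpha_{i+1})t}\big)^{\theta}.
\]
If $j\in T_i\setminus T_{i+1}$, then $v_{i+1}\in S_j$, so $w_j\le\alpha_{i+1}$ and $A_j\preceq A_j^{w_j/\alpha_{i+1}}$. Make these replacements in $R_i(\alpha_{i+1})$. The factors that can depend on $X_{v_{i+1}}$ are now the $A_{j,i}^{w_j/\alpha_{i+1}}$ with $v_{i+1}\in S_j$, and their exponents sum to 1. By (\ref{Eq:Ando}), the average of $R_i(\alpha_{i+1})$ over $X_{v_{i+1}}$ is at most $R_{i+1}(\alpha_{i+1})$. Hence
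\[
\phi_i^{\alpha_i}\le n_{T_i}^{\alpha_i-\alpha_{i+1}}\,\phi_{i+1}^{\alpha_{i+1}}.
\]
Finally, $T_m=\emptyset$ and $A_{j,m}=\E A_j$, so $\phi_m^{\alpha_m}\le n_\emptyset^{\alpha_m}\prod_j\lambda_j^{w_j}$. Chaining the inequalities proves the lemma.
\end{proof}
\end{lemma}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{Thm:Main}, part 1]
Apply Lemma \ref{Lm:Response} to each memory, with $\eta=(1-\eps)/(2r)$. This gives spaces $H_j$, response vectors $\ell_j=\ell_j(X_{S_j})$, and bounds
\[
B_j=\max(\beta_j,\beta_j^q)\qquad;\qquad\beta_j=\frac{C_0q^{13}D_j}{\eta k_j}.
\]
The memories are independent in experiment $\emptyset$, so the readout defines a vector $t\in\bigotimes_jH_j$.

For $T\subseteq[r]$, contract $t$ with $\ell_j$ for each $j\in T$. The result $t_T(X)$ is a function of the memories outside $T$, and almost surely
\begin{equation}\label{Eq:InclExcl}
t_T(X)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\E\big[f_{T'}\mid X,(W_j)_{j\notin T}\big].
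\end{equation}
Indeed, for a product readout $\prod_jp_j(W_j)$ both sides equal $\prod_{j\in T}\hat p_j(X_{S_j})\prod_{j\notin T}p_j(W_j)$, and the general case follows by linearity. Conditional expectation contracts $L^2$ norms, so accuracy gives
\begin{equation}\label{Eq:Signal}
\E|t_T(X)|^2\le(1+\eps)^2\le4\qquad;\qquad\|t_{[r]}(X)-1\|_2\le\eps .
\end{equation}

Let $A_j=\ell_j\ell_j^{\top}/B_j$ when $|\ell_j|^2\le B_j$, and $A_j=0$ otherwise. The hypotheses of Lemma \ref{Lm:Layered} hold with $\lambda_j=1/(k_jB_j)$. The event that $|\ell_j|^2\le B_j$ for all $j$ has probability at least $1-r\eta$. Restricted to this event, $t_{[r]}(X)$ has $L^2$ norm at least $\sqrt{1-r\eta}-\eps\ge(1-\eps)/2$. With $K=16/(1-\eps)^2$, we conclude that
\begin{equation}\label{Eq:Bounds}
n_T\le4\prod_{j\in T}B_j^{-1}\qquad;\qquad n_{[r]}\ge\frac4K\prod_{j=1}^rB_j^{-1}.
\end{equation}
Since $n_{[r]}\le n_{[r]\setminus\set{j}}$, these bounds force $KB_j\ge1$. It follows that $K\beta_j\ge1$ and $KB_j\le(K\beta_j)^q$.

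Now take $w\in(0,\infty)^r$ and insert (\ref{Eq:Bounds}) into Lemma \ref{Lm:Layered}. For each $j$, the sum of $\alpha_i-\alpha_{i+1}$ over the indices $i$ with $j\in T_i$ telescopes to $\alpha_1-\max_{v\in S_j}w(v)$. Collecting the powers of $B_j$ gives
\[
\prod_jk_j^{w_j}\le K^{\alpha_1}\prod_jB_j^{u_j(w)}.
\]
The heaviest variable $v_1$ lies in $d\ge2$ scopes, because the weights are positive and every scope meets another. Summing over these scopes shows $\sum_ju_j(w)\ge(d-1)\alpha_1\ge\alpha_1$. Therefore
\[
\prod_jk_j^{w_j}\le\prod_j(KB_j)^{u_j(w)}\le\prod_j(K\beta_j)^{q\,u_j(w)}.
\]
By continuity this holds for all $w\ge0$. Since $K\beta_j\ge 1$, the pair $(\boldsymbol{k},\Lambda\boldsymbol{D})$ is $q$-admissible for every $\Lambda\ge KC_0q^{13}/\eta$.
\end{proof}

\subsection{Summary}
Lemma \ref{Lm:Response} says, roughly, that a readout of degree $q$ learns at most $q\log(D_j/k_j)$ bits about a tuple in memory $j$. Lemma \ref{Lm:Layered} says that these bits are useful only to relations that share a variable with relation $j$. The next section treats this description as a recipe.

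\section{Capacity of Tensor Representations}\label{Sec:Upper}
We lay out each memory as a table. A tuple is filed under an address of about $\log k_j$ bits and records a value of about $q\log(D_j/k_j)$ bits. The addresses used by one relation are made of bits that the other relations record as values. Hashing each variable separately, with sizes chosen by a linear program, is the idea behind the HyperCube algorithm for parallel joins \cite{Afrati,Beame}, although the program here is different. Multiplying several table lookups goes back to Bloom filters \cite{Bloom}.

\subsection{Allocating the Bits}

\begin{lemma}[Allocation]\label{Lm:Allocation}
If $(\boldsymbol{k},\boldsymbol{D})$ is $q$-admissible, there are numbers $z_{vi}\ge0$, indexed by the pairs with $v\in S_i$, such that for every $j$
\[
\sum_{v\in S_j}z_{vj}\le q\log\frac{D_j}{k_j}\qquad;\qquad\sum_{v\in S_j}\ \sum_{i\ne j:\,v\in S_i}z_{vi}\ge\log k_j .
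\]
Conversely, if such numbers exist, then $(\boldsymbol{k},\boldsymbol{D})$ is $q$-admissible.
\begin{proof}
Either condition implies $D_j\ge k_j$ for all $j$. Let $\mathcal K\subseteq\R^r$ consist of the vectors that are bounded above, coordinate by coordinate, by the double sums for some $z\ge0$ satisfying the first family of inequalities. This set is closed, convex and downward closed. In a direction $w\ge0$, its support function is
\[
\max_z\sum_i\sum_{v\in S_i}z_{vi}\,(w(v)-w_i)=\sum_iu_i(w)\,q\log\frac{D_i}{k_i}.
\]
By the separating hyperplane theorem, $(\log k_j)_j$ lies in $\mathcal K$ exactly when (\ref{Eq:Admissible}) holds.
\end{proof}
\end{lemma}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem \ref{Thm:Main}, part 2]
Take $z$ from Lemma \ref{Lm:Allocation}. Let $h=\lceil\log 3q\rceil$ and $L=2^h$, so that $3q\le L<6q$. Let $c$ be a positive integer, chosen below in terms of $r$ and $\eps$.

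\emph{Codes.} A code is a uniformly random bit string. It has one field for each pair $(v,i)$ with $v\in S_i$, of length $\lceil z_{vi}\rceil+qh+c+1$. Let $\Omega$ be the set of these strings.

\emph{Bindings.} Consider a tuple $y=(y_v)_{v\in S_j}$ of relation $j$. Its \emph{value} consists of field $(v,j)$ of $y_v$ for every $v\in S_j$. Cut the value into $q$ \emph{digits} of nearly equal length. Its \emph{address bits} are those in the fields $(v,i)$ of $y_v$ with $v\in S_j$ and $i\ne j$. There is at least one such field, so there are at least $\lceil\log k_j\rceil+c+qh$ address bits. Among their positions, fix disjoint groups: a \emph{stem} of $\lceil\log k_j\rceil+c$ bits, and $q$ \emph{tags} of $h$ bits each.

For $s\in[q]$, let $\pi_{js}(y)$ list the stem, tag $s$ and digit $s$. Writing $\boldsymbol{e}[a]$ for the standard basis vector indexed by the string $a$, define
\[
\psi_j(y)=\bigoplus_{s=1}^q\boldsymbol{e}[\pi_{js}(y)].
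\]
The string $\pi_{js}(y)$ is a selection of bits from the codes $y_v$. Grouping the bits by $v$ shows that $\boldsymbol{e}[\pi_{js}(y)]$ is a tensor product of one basis vector for each $v\in S_j$.

The value has at most $q\log(D_j/k_j)+|S_j|(qh+c+2)$ bits. So the dimension of $\psi_j$ is at most
\[
q\cdot2^{c+1}k_j\cdot L\cdot2\,\frac{D_j}{k_j}\,(2^{c+2}L)^{|S_j|}=q\,(2^{c+2}L)^{|S_j|+1}D_j\le(2q)^CD_j .
\]

\emph{Readout.} Let $W_j[s,a]$ be coordinate $a$ of block $s$ of $W_j$. For $\xi\in\Omega$, write $\pi_{js}(\xi)$ for $\pi_{js}(\xi,\dots,\xi)$. Define
\[
f=\sum_{\xi\in\Omega}\ \prod_{j=1}^r\prod_{s=1}^qW_j[s,\pi_{js}(\xi)].
\]
This polynomial is homogeneous of degree $q$ in each memory.

Expanding the product, $f$ counts the pairs $(\xi,I)$, where $I=(i_{js})$ is an array with $i_{js}\in[k_j]$ and $\pi_{js}(Y_{j,i_{js}})=\pi_{js}(\xi)$ for all $j,s$. Each bit of $\xi$ belongs to exactly one digit of exactly one relation. The conditions on digits therefore determine $\xi=\xi(I)$ from the values of the chosen tuples. Hence $f=\sum_I\chi_I$, where $\chi_I$ indicates that, for all $j$ and $s$, the stem and tag $s$ of $Y_{j,i_{js}}$ agree with those of $\xi(I)$.

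\emph{Error.} In experiment $T$, call the tuples $Y_{j1}$ with $j\in T$ planted, and all other tuples fresh. An array that uses only planted tuples exists only when $T=[r]$. In that case it is unique and has $\chi_I=1$. So in every experiment the error of the readout is
\[
Z=\sum_{I\text{ uses a fresh tuple}}\chi_I .
\]
Condition on $X$ and on the values of the fresh tuples. This fixes every $\xi(I)$, while the stems and tags of the fresh tuples remain independent and uniform.

For two arrays $I,I'$, let $U_j$ be the set of fresh tuples of relation $j$ used by either array. Let $m_{js}\in\set{0,1,2}$ count the distinct fresh tuples among those indexed by $i_{js}$ and $i'_{js}$. If $\chi_I\chi_{I'}=1$, then $|U_j|$ stems and $\sum_sm_{js}$ tags in relation $j$ take prescribed values. Thus
\[
\E\,\chi_I\chi_{I'}\le\prod_{j=1}^r\Big(\frac{2^{-c}}{k_j}\Big)^{|U_j|}\prod_{s=1}^qL^{-m_{js}}.
\]
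Fix $U_j$, of size $n$. For each $s$, the sum of $L^{-m_{js}}$ over the possible pairs $(i_{js},i'_{js})$ is at most
\[
1+\frac{3n}L+\frac{n(n-1)}{L^2}\le e^{3n/L}\le e^{n/q}.
\]
Summing over all choices of $U_1,\dots,U_r$ that are not all empty gives
\[
\E Z^2\le\prod_{j=1}^r\Big(1+\frac{e\,2^{-c}}{k_j}\Big)^{k_j}-1\le\exp(e\,r\,2^{-c})-1 .
\]
Choose $c$ so that the right side is at most $4^{-r}\eps^2$. Adding the errors of the $2^r$ experiments shows that the scheme is $\eps$-accurate.
\end{proof}

\section{Necessity of the Tensor Product}
Corollary \ref{Cor:Optimal} shows that a tensor product is always a best choice. For detection there are many equally good choices. We now show that this freedom largely disappears on cycles. The $r$-cycle, for $r\ge3$, is the query with scopes $S_j=\set{v_j,v_{j+1}}$, indices taken modulo $r$.

\begin{definition}[Tensor Overlap]
For a binding $\psi:\Omega^2\to\R^D$, let $P$ be the orthogonal projection of $L^2(\Omega)\otimes L^2(\Omega)$ onto the span of the centered coordinates of $\psi$. The tensor overlap of $\psi$ is
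\[
\tau(\psi)=\sup_{\mathcal A,\mathcal B}\frac{\tr\big(P\,(P_{\mathcal A}\otimes P_{\mathcal B})\big)}{\sqrt{D\,\dim\mathcal A\,\dim\mathcal B}},
\]
where $\mathcal A,\mathcal B$ range over the nonzero finite-dimensional subspaces of $L^2(\Omega)$, with projections $P_{\mathcal A},P_{\mathcal B}$.
\end{definition}

The overlap lies in $[0,1]$ and is unchanged by linear isomorphisms of $\R^D$. It equals 1 for the tensor product of Rademacher codes.

The trace estimate below is of the same kind as the quantum Finner inequality of \cite{Renou}, whose cases of exact equality are described in \cite{Boreiri}. Here we need the case in which it is tight only up to a constant factor.

\begin{theorem}[Capacity and Tensor Overlap]\label{Thm:Overlap}
Suppose that a scheme of degree one for the $r$-cycle is $\eps$-accurate, with $\eps<1$ and all dimensions equal to $D$. Put $K=\eps^2/(1-\eps)^2$. Then for each $j$, with $\tau=\tau(\psi_j)$,
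\[
k_1\cdots k_r\le K\,D^{r/2}\,\tau\Big(14+8\log\frac1\tau\Big).
\]
If every binding is the Hadamard product of Rademacher codes, possibly with a permutation applied to one argument, then $k_1\cdots k_r\le KD$.
\begin{proof}
Let $\varphi_j(y)$ be the vector whose entries form an orthonormal basis for the span of the centered coordinates of $\psi_j$. Write the readout in terms of the vectors $\sum_i\varphi_j(Y_{ji})$, and let $g$ be the coefficient tensor of its $r$-linear part. In experiment $\emptyset$ this part is orthogonal to the rest of the readout, so $k_1\cdots k_r|g|^2\le\eps^2$.

The variable $t_{[r]}(X)$ of (\ref{Eq:InclExcl}) equals $\dprod{g}{\bigotimes_j\varphi_j(X_{S_j})}$, and by (\ref{Eq:Signal}) its mean is at least $1-\eps$. In particular no $\varphi_j$ is empty, so $\tau>0$. Let $X'$ be an independent copy of $X$. The Cauchy--Schwarz inequality gives
\[
k_1\cdots k_r\le K\,\Big|\E\bigotimes_j\varphi_j(X_{S_j})\Big|^2=K\,\E\prod_j\dprod{\varphi_j(X_{S_j})}{\varphi_j(X'_{S_j})}.
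\]
Let $M_j$ be the integral operator on $L^2(\Omega^2)$ with kernel
\[
M_j\big((x,x'),(y,y')\big)=\dprod{\varphi_j(x,y)}{\varphi_j(x',y')}.
\]
Then $\|M_j\|_{HS}^2\le D$, and the expectation above is $\tr(M_1\cdots M_r)$. This trace is at most the product of the Hilbert--Schmidt norms of any two factors and the operator norms of the others.

For the Hadamard product with a permutation $\sigma$, the kernel is $\sum_ax_{\sigma(a)}x'_{\sigma(a)}y_ay'_a$. The functions $y_ay'_a$ are orthonormal, so the operator norm is 1. This proves the second claim.

For the first claim, it remains to show that $\|M_j\|_{op}\le\sqrt D\,\tau(14+8\log(1/\tau))$. This norm is the supremum of $\tr(P(a\otimes b))$ over operators $a,b$ on $L^2(\Omega)$ of unit Hilbert--Schmidt norm. Take singular value decompositions $a=\sum_l\alpha_l\,\xi_l\xi_l'^{\top}$ and $b=\sum_m\beta_m\,\zeta_m\zeta_m'^{\top}$. Then
\[
\tr(P(a\otimes b))\le\sum_{l,m}\alpha_l\beta_m\,p_{lm}\quad;\quad
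p_{lm}=\frac{|P(\xi_l\otimes\zeta_m)|^2+|P(\xi'_l\otimes\zeta'_m)|^2}2 .
\]
The numbers $p_{lm}$ lie in $[0,1]$ and have sum at most $D$. Their sum over a finite rectangle $I\times J$ is at most $\tau\sqrt{D|I||J|}$.

The pairs with $\alpha_l\beta_m\le\tau/\sqrt D$ contribute at most $\tau\sqrt D$. The pairs with $\alpha_l\beta_m\ge1/(\tau\sqrt D)$ contribute at most $\tau\sqrt D\sum\alpha_l^2\beta_m^2\le\tau\sqrt D$.

For the remaining pairs, let $I_s=\set{l:2^{-s-1}<\alpha_l\le2^{-s}}$, and define $J_s$ in the same way from the $\beta_m$. Then $\sum_s4^{-s}|I_s|\le4$, and likewise for $J_s$. The remaining pairs lie in rectangles $I_s\times J_{s'}$ for which $s+s'$ takes at most $2\log(1/\tau)+3$ values. By Cauchy--Schwarz, each value $n$ contributes at most
\[
\tau\sqrt D\sum_{s+s'=n}2^{-s}\sqrt{|I_s|}\;2^{-s'}\sqrt{|J_{s'}|}\le4\tau\sqrt D .
\]
Adding the three kinds of contribution gives the required bound.
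\end{proof}
\end{theorem}

\section{Memory and Capacity Comparison}
We now specialize Theorem \ref{Thm:Main} to a common load $k$ and a common dimension. Define
\[
\gamma(Q)=\max_{w\ge0,\ w\ne0}\ \frac{\sum_jw_j}{\sum_ju_j(w)}.
\]
This number is positive and finite, since every scope meets another. By Lemma \ref{Lm:Allocation}, it is the value of a linear program: the least number of value bits per relation that supplies every relation with one address bit.

\begin{corollary}[Equal Loads]\label{Cor:Equal}
The least common dimension $D^*$ of an $\eps$-accurate scheme for $Q$ with degree $q$ and all loads equal to $k$ satisfies
\[
(2q)^{-C}\,k^{1+\gamma(Q)/q}\le D^*\le(2q)^{C}\,k^{1+\gamma(Q)/q}.
\]
In particular:
\begin{enumerate}
\item $\gamma=1/(r-1)$ for the intersection of $r$ sets.
\item $\gamma=1$ for every cycle.
\item $\gamma=n$ for the star $R_0(x_1,\dots,x_n),R_1(x_1),\dots,R_n(x_n)$.
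\end{enumerate}
\begin{proof}
With equal loads and dimensions, admissibility reads $D\ge k^{1+\gamma/q}$. For the intersection, $\sum_ju_j=(r-1)\sum_jw_j$. For a cycle, $u_j=\max(w_{j-1},w_{j+1})$, so $\sum_ju_j\ge\sum_jw_j$, with equality for constant $w$. For the star, $u_0=\max_{i\ge1}w_i$ and $u_i=w_0$ for $i\ge1$. The ratio is at most $n$, with equality at $w=(0,1,\dots,1)$.
\end{proof}
\end{corollary}

At degree one, an $r$-cycle thus takes $\Theta(k^2)$ dimensions, while by Theorem \ref{Thm:Overlap} the Hadamard product takes $\Omega(k^r)$ even with its best readout. The same theorem shows that in any such scheme with $D=O(k^2)$, every binding has tensor overlap bounded away from zero.

Unequal loads cover the operations compared in \cite{QiuHDC,QiuGraph}. Detection is the query with two equal scopes and loads $(k,1)$. At degree one, admissibility reduces to $D\ge k$, so the shared memory-capacity ratio found in \cite{QiuHDC} is the best that any binding can achieve.

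Composing $n\ge2$ relations of $k$ edges and then testing one probe edge is the $(n+1)$-cycle with loads $(1,k,\dots,k)$. At degree one, constant weights give $D\ge k^{2n/(n+1)}$. This dimension is admissible, as the following allocation shows. In units of $(\log k)/(n+1)$ bits, let the probe offer $n$ to each neighbor, and let relation $i\in[n]$ offer $i-1$ to its predecessor and $n-i$ to its successor. The optimum is therefore $\Theta(k^{2n/(n+1)})$, against $\Omega(k^n)$ for the Hadamard product. Again, attaining it requires constant tensor overlap.

Finally, because our bounds lose only a polynomial in $q$, they determine how much nonlinearity is needed to bring the memory-capacity ratio back to nearly constant.

\begin{corollary}[Depth for Near-Linear Capacity]\label{Cor:Depth}
Fix $Q$, $\eps\in(0,1)$ and a sufficiently large constant $A$. Among $\eps$-accurate schemes with all loads $k$ and dimensions at most $k(\log k)^A$, the least degree is $\Theta(\log k/\log\log k)$. The least multiplicative depth of the readout is
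\[
\log\log k-\log\log\log k+O(1).
\]
\begin{proof}
By Corollary \ref{Cor:Equal}, such a scheme needs $k^{\gamma/q}\le(2q)^C(\log k)^A$. This forces $q=\Omega(\log k/\log\log k)$, and depth $h$ allows degree at most $2^h$. Conversely, $q=\lceil\log k/\log\log k\rceil$ gives dimension $k(\log k)^{O(1)}$. The readout of Section \ref{Sec:Upper} is a sum of products of $rq$ coordinates, so it has depth $\lceil\log rq\rceil$.
\end{proof}
\end{corollary}

\section{Conclusion}
Theorem \ref{Thm:Main} gives the capacity of superposed memories for every conjunctive query and every degree of readout. It shows that the central position of the tensor product survives the passage from exact to approximate computation. For readouts that respect superposition, no binding beats it by more than a constant factor on any query. On cycles with equal loads and on edge composition, Theorem \ref{Thm:Overlap} shows that any binding that comes close must overlap with a tensor product. At degree $q$, direct sums of $q$ tensor products take over this role.

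Two restrictions of the model should be kept in mind. First, the lower bound concerns the mean-square error of polynomial readouts. It does not cover thresholded clean-up steps, or scores that are accurate with high probability but have large variance. Second, the background tuples are unrelated to one another. The lower bound therefore applies to any guarantee that covers a larger class of databases, but we do not claim the upper bound for databases with many overlapping near-matches. We leave the capacity in those two settings open.

\clearpage

\end{document}
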